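# The least size of qualification free optimality conditions in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure an optimality condition by the number of linear functionals of the constraint operator on which it depends once the multiplier is fixed. For convex programs with linear equality constraints in finite dimensions, we determine the least possible size at every optimal solution: it is the sum of the dimensions of the cones produced by facial reduction. For composite convex problems we obtain lower and upper bounds. For semidefinite programs in standard form, with matrices of order $n$ and at least $n$ constraints, the worst case is exactly $n(n+1)(n+2)/6$. For these programs, Ramana's dual therefore has, up to a factor $3+o(1)$, the fewest data dependent constraints among all exact duals in which the data enter affinely. For equality constrained problems with a lower semicontinuous objective on a reflexive Banach space, we also determine the least dimension spanned by a sequential Lagrange multiplier.

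**Key Words.** convex programming, facial reduction, exact duality, sequential optimality conditions, affine spaces of matrices

**AMS subject classification.** 90C25, 90C46, 90C22, 15A03

## 1 Introduction

We start from the convex program

$$(P_=)\qquad \inf_{Ax=Aa} f(x),$$

where $f:X\to\overline{\mathbb R}$ is proper and convex, $A:X\to Y$ is linear and $a\in\operatorname{dom}(f)$ is the point whose optimality is in question. Unless stated otherwise, $X$ and $Y$ are finite dimensional. Under a constraint qualification, $a$ is optimal if and only if $-A^*y^*\in\partial f(a)$ for some $y^*\in Y^*$. For a given multiplier, this test needs only $\dim X$ linear functionals of $A$. Without a constraint qualification it is no longer necessary for optimality.

Two kinds of conditions remain necessary and sufficient in that case. For lower semicontinuous data, the sequential conditions of Thibault [19] and of Jeyakumar, Lee and Dinh [7] replace the multiplier by a sequence. Boţ, Csetnek and Wanka [4] derived conditions of this kind from one theorem on perturbation functions. The facial reduction of Borwein and Wolkowicz ([2], [3]) uses finitely many multipliers, each acting on the face left by its predecessors.

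For semidefinite programming, Ramana [15] constructed an exact dual, that is, a dual which has no gap and attains its value without any qualification. It is again a semidefinite program, but it contains many copies of the Lagrange dual. Its relation to facial reduction is explained in [16], [13] and [10], and further exact duals are given in [8] and [9].

These results bound from above the cost of dispensing with constraint qualifications. Our aim is to show that no other approach can do better. We allow multipliers of any nature, sequences included, and tests of any complexity. We count only the linear functionals of $A$ on which the test depends for a fixed multiplier.

Let $C_0$ be the cone of strict descent directions of $f$ at an optimal solution $a$. Let $C_{j+1}$ be the part of $C_j$ on which all functionals $A^*y^*$ that are nonnegative on $C_j$ vanish. Our main result says that the least size of a sufficient optimality condition for $(P_=)$ which is satisfied at $A$ equals

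$$\dim C_0+\dim C_1+\dim C_2+\cdots .$$

This holds for every instance. If these dimensions drop by at least two whenever they exceed one, as they always do in semidefinite programming, then facial reduction gives the only systems of functionals of least size. In the worst case, a standard form semidefinite program of order $n$ with at least $n$ constraints needs $\binom{n+2}{3}$ functionals, whereas a Lagrange multiplier needs $\binom{n+1}{2}$.

Examples requiring many steps of facial reduction are well known (see Sturm [18]), but they restrict only that procedure. We know of no earlier lower bound for arbitrary exact duals that are affine in the data. The difficulty is that such a dual need not access $A$ through products $A^*y^*$. The closest results known to us belong to linear algebra. They bound the dimension of spaces of nilpotent matrices (Gerstenhaber [6]) and of affine spaces of nonsingular matrices (Meshulam [12], Quinlan [14], de Seguins Pazzis [5]). Over the real field, these bounds are the special case of our Theorem 3.4 in which the cone is lexicographic.

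Section 2 recalls facial reduction and defines the size of an optimality condition. Section 3 proves the main results in a perturbation framework containing $(P_=)$. Section 4 applies them to exact semidefinite duals and to sequential multipliers in Banach spaces.

## 2 Preliminaries

In this section $X$ and $Y$ are real Banach spaces and $\mathcal L(X,Y)$ is the space of continuous linear operators. We write $\operatorname{gph}(A)$ for the graph of $A$, $\delta_S$ for the indicator function of $S$, $\operatorname{Pr}_X$ for the projection of $X\times Y$ onto $X$, and $t^+=\max\{t,0\}$. The *dimension* of a set is that of its linear span, so $\dim\emptyset=0$. A *cone* is a set closed under addition and under multiplication by positive numbers. It may be empty, and it need not be closed or contain the origin.

Fix a proper convex function $F:X\times Y\to\overline{\mathbb R}$ and a point $a$ with $F(a,0)\in\mathbb R$. Each $A\in\mathcal L(X,Y)$ gives the perturbation function $\phi_A(x,y)=F(x,A(x-a)+y)$ and the problem

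$$(P_A)\qquad \inf_{x\in X}\phi_A(x,0).$$

This covers the minimization of $f+g\circ A$ and problems with affine cone constraints. The choice $F(x,y)=f(x)+\delta_{\{0\}}(y)$ gives $(P_=)$. In terms of the *descent cone*

$$C=\{t(x-a,y):t>0,\ F(x,y)<F(a,0)\},$$

we have

$$a\text{ solves }(P_A)\iff C\cap\operatorname{gph}(A)=\emptyset. \tag{1}$$

Let $\Lambda$ be the space of the functionals $(x,y)\mapsto\langle y^*,y-Ax\rangle$, $y^*\in Y^*$. A *reduction of length $k$* of an arbitrary cone $C\subseteq X\times Y$ is a family $y_1^*,\dots,y_k^*$, with associated functionals $\ell_1,\dots,\ell_k\in\Lambda$, such that the cones

$$H_0=C,\qquad H_j=H_{j-1}\cap\ker\ell_j$$

satisfy $\ell_j\ge0$ on $H_{j-1}$ for all $j$, and $H_k=\emptyset$. We call $(H_j)$ its *chain* and put $H_j=\emptyset$ for $j>k$. Every element of $\Lambda$ vanishes on $\operatorname{gph}(A)$, so a cone that has a reduction misses $\operatorname{gph}(A)$.

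The *canonical chain* of $C$ is defined by $C_0=C$ and

$$C_{j+1}=\{z\in C_j:\ell(z)=0\text{ for all }\ell\in\Lambda\text{ with }\ell\ge0\text{ on }C_j\}.$$

The next lemma is the facial reduction argument of [2], [3] in the form we need.

**Lemma 2.1** *Let $C$ be a finite dimensional cone which misses $\operatorname{gph}(A)$.*

*(a) If $C_j\ne\emptyset$, then $\dim C_{j+1}<\dim C_j$. The canonical chain is the chain of a reduction of length at most $\dim C$.*

*(b) The chain $(H_j)$ of any reduction of $C$ satisfies $C_j\subseteq H_j$ for all $j$.*

**Proof.** (a) If $C_j\neq\emptyset$, its image under $(x,y)\mapsto y-Ax$ is a finite dimensional cone not containing $0$. Proper separation (Theorem 11.3 in [17]) and the Hahn–Banach Theorem give an $\ell\in\Lambda$ which is nonnegative and not identically zero on $C_j$. Hence the dimension drops.

Among the elements of $\Lambda$ that are nonnegative on $C_j$, choose finitely many whose restrictions to $\operatorname{span}C_j$ span the restrictions of all of them. Their sum $\ell$ satisfies $C_{j+1}=C_j\cap\ker\ell$.

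(b) If $C_j\subseteq H_j$, then $\ell_{j+1}\ge0$ on $C_j$, so $\ell_{j+1}$ vanishes on $C_{j+1}$. The claim follows by induction. □

For such a cone and $j\ge0$ we put

$$X_j=\operatorname{span}\operatorname{Pr}_X(C_j),\qquad d_j=\dim X_j,\qquad \nu_j=\min_{0\le i\le j}(d_i+i-j).$$

We write $d_j(C)$ and $\nu_j(C)$ when the cone has to be named. If $\operatorname{Pr}_X$ is injective on $\operatorname{span}C$, then the numbers $d_j=\dim C_j$ decrease strictly until they reach $0$, and therefore

$$\nu_j^+=d_j\quad\text{for all }j. \tag{2}$$

This applies to $(P_=)$, where $C\subseteq X\times\{0\}$. For that problem we regard $C$ as a subset of $X$ and $\Lambda$ as the range of $A^*$.

**Definition 2.2** Let $X$ and $Y$ be finite dimensional, and keep $F$ and $a$ fixed. A *rule* consists of a set $\Omega$ of *multipliers* and, for every $w\in\Omega$, a linear map $L_w:\mathcal L(X,Y)\to\mathbb R^{s_w}$ and a set $S_w\subseteq\mathbb R^{s_w}$. The number $s_w$ is the *size* of $w$. The rule *accepts $w$ at $A$* if $L_wA\in S_w$.

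The rule is *sufficient* if $a$ solves $(P_A)$ whenever some multiplier is accepted at $A$. It is *exact* if the converse holds as well. When $a$ solves $(P_A)$, we denote by $s(A)$ the least size of a multiplier accepted at $A$ by some sufficient rule.

Nothing is assumed about $\Omega$, about the sets $S_w$, or about the dependence on $w$, $F$ and $a$. The quantity $s(A)$ is a linear analogue of the certificate complexity of a Boolean function.

We finally recall the sequential condition for $(P_=)$. Here $\partial_\varepsilon f(a)$ is the set of all $x^*\in X^*$ such that $f(x)\ge f(a)+\langle x^*,x-a\rangle-\varepsilon$ for all $x$.

**Theorem 2.3** (Theorem 4.2 in [4], with $g=\delta_{\{Aa\}}$). *Let $X$ be reflexive and $f$ be proper, convex and lower semicontinuous. Then $a\in\operatorname{dom}(f)$ solves $(P_=)$ if and only if there are $\varepsilon_i\downarrow0$, $x_i^*\in\partial_{\varepsilon_i}f(a)$ and $y_i^*\in Y^*$ such that $\|x_i^*+A^*y_i^*\|\to0$.*

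We quote it for reflexive $X$ only, because the proof in [4] identifies the weak* closure and the norm closure of a convex set. In finite dimensions it is an exact rule: $w$ is the whole sequence, and $L_wA$ lists the vectors $A^*y^*$ as $y^*$ runs through a basis of $\operatorname{span}\{y_i^*:i\in\mathbb N\}$.

## 3 The least size of an optimality condition

The lower bound has a convex part and an algebraic part. The convex part shows that a cut by an arbitrary element of $\Lambda$, with no sign condition, is worth at most one step of facial reduction.

**Lemma 3.1** *Let $X$, $Y$ be Banach spaces, $C\subseteq X\times Y$ a cone and $h\in\Lambda$. Suppose that $D=C\cap\ker h$ has a reduction of length $k$ with chain $(D_j)$. Then $C$ has a reduction of length $k+1$ whose chain $(H_j)$ satisfies, for some $r\in\{0,\dots,k\}$:*

*(a) $\operatorname{span}D_j$ has codimension one in $\operatorname{span}H_j$ for $j<r$;*

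*(b) $H_{j+1}=D_j$ for $j\ge r$.*

*If $h$ takes both signs on $C$, then $r\ge1$.*

**Proof.** Let $\ell_1,\dots,\ell_k$ be the functionals of the given reduction and put $H_0=C$. Assume that $H_j$ has been constructed, that $H_j\cap\ker h=D_j$, and that $h$ takes both signs on $H_j$.

For all $u,v\in H_j$ with $h(u)=1$ and $h(v)=-1$ we have $u+v\in D_j$. Hence $j<k$ and $-\ell_{j+1}(v)\le\ell_{j+1}(u)$. Choose $t\in\mathbb R$ such that

$$-\ell_{j+1}(v)\le t\le\ell_{j+1}(u)\quad\text{for all such }u,v.$$

By homogeneity, $\ell_{j+1}-th\ge0$ on $H_j$. We put $H_{j+1}=H_j\cap\ker(\ell_{j+1}-th)$, so that $H_{j+1}\cap\ker h=D_{j+1}$.

Fix one pair $u,v$ as above and let $z\in H_j$. If $h(z)\le0$, then $z-h(z)u\in D_j$. If $h(z)>0$, then $z+h(z)v\in D_j$. Since $u+v\in D_j$, we obtain $\operatorname{span}H_j=\operatorname{span}D_j\oplus\mathbb Ru$, which is (a).

The construction stops at the first index $r\le k$ for which $h$ does not take both signs on $H_r$. One of the functionals $\pm h$ is then nonnegative on $H_r$, and it leads to $H_{r+1}=D_r$. We continue with $\ell_{r+1},\dots,\ell_k$. □

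For the rest of this section $X$ and $Y$ are finite dimensional.

**Lemma 3.2** *Let $C$ be a cone which misses $\operatorname{gph}(A)$, let $h_1,\dots,h_p\in\Lambda$ and put $D=C\cap\ker h_1\cap\dots\cap\ker h_p$. Then $\nu_j(D)\ge\nu_{j+p}(C)$ for all $j\ge0$.*

**Proof.** By iteration, it is enough to treat $p=1$. Apply Lemma 3.1 to the canonical chain of $D$. By Lemma 2.1(b), $C_i\subseteq H_i$ for all $i$. Thus $d_i(D)\ge d_i(C)-1$ for $i<r$, and $d_i(D)\ge d_{i+1}(C)$ for $i\ge r$. For $i\le j$ this gives

$$d_i(D)+i-j\ge\min\{d_i(C)+i,\ d_{i+1}(C)+i+1\}-(j+1)\ge\nu_{j+1}(C).$$

Taking the minimum over $i$ finishes the proof. □

The algebraic part extracts elements of $Y^*$ from an arbitrary system of linear equations on $\mathcal L(X,Y)$. The monomial count in its proof is an elementary case of Macaulay's bound on the growth of homogeneous ideals.

**Lemma 3.3** *Let $d=\dim X\ge1$. Let $V$ be a subspace of $\mathcal L(X,Y)$ such that $\{Bx:B\in V\}\ne Y$ for all $x$ in a nonempty open set. Then $Y$ has a subspace $Y'$ of some codimension $p\ge1$ such that*

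$$\operatorname{codim}\big(V+\mathcal L(X,Y')\big)\ge\sum_{j=0}^{p-1}(d-j)^+. \tag{3}$$

*Moreover, $d=1$ implies $p=1$, and $p=1$ implies $V\subseteq\mathcal L(X,Y')$.*

**Proof.** Fix coordinates in $X$ and $Y$ and a basis $B_1,\dots,B_q$ of $V$. The entries of the matrix $M(x)=[B_1x,\dots,B_qx]$ are linear forms in $x_1,\dots,x_d$. Its minors of order $\dim Y$, if it has any, vanish on an open set and hence identically. Its rows are therefore linearly dependent over the field of rational functions. Clearing denominators and taking a nonzero homogeneous component, we find a nonzero homogeneous polynomial map $y^*(\cdot):X\to Y^*$ such that

$$\langle y^*(x),Bx\rangle=0\quad\text{for all }x\in X,\ B\in V.$$

Let $P_1,\dots,P_p$ be a basis of the span of the coordinates of $y^*(\cdot)$. By Gaussian elimination we may assume that their leading monomials $\mu_1,\dots,\mu_p$ in the lexicographic order are distinct. Write $y^*(x)=\sum_{i=1}^pP_i(x)y_i^*$. The vectors $y_i^*$ are linearly independent, because the coordinates of $y^*(\cdot)$ span a space of dimension $p$. Put $Y'=\bigcap_i\ker y_i^*$ and consider the linear map

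$$\Theta:\mathcal L(X,Y)\to\mathbb R[x_1,\dots,x_d],\qquad \Theta(B)(x)=\sum_{i=1}^pP_i(x)\langle B^*y_i^*,x\rangle .$$

Its kernel contains $V+\mathcal L(X,Y')$.

The forms $B^*y_1^*,\dots,B^*y_p^*$ can be prescribed arbitrarily, so the range of $\Theta$ contains all the products $x_lP_i$. Polynomials with distinct leading monomials are linearly independent. Hence the rank of $\Theta$ is at least the number of distinct monomials $x_l\mu_i$. Two distinct monomials of the same degree have at most one common multiple among the monomials of the next degree. Consequently, at least $(d-i+1)^+$ of the $d$ monomials $x_l\mu_i$ are not multiples of any of $\mu_1,\dots,\mu_{i-1}$. This proves (3).

If $d=1$, there is only one monomial of each degree, so $p=1$. If $p=1$, then $\Theta(B)=0$ means $B^*y_1^*=0$. □

We can now prove the geometric form of the main result.

**Theorem 3.4** *Let $X$, $Y$ be finite dimensional, $C\subseteq X\times Y$ a cone, $A\in\mathcal L(X,Y)$ and $V$ a subspace of $\mathcal L(X,Y)$. If $C\cap\operatorname{gph}(A+B)=\emptyset$ for every $B\in V$, then*

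$$\operatorname{codim}V\ge\sum_{j\ge0}\nu_j(C)^+ .$$

**Proof.** The change of variables $(x,y)\mapsto(x,y-Ax)$ preserves the numbers $d_j$, so we may assume that $A=0$. We use induction on $\dim Y$. If $d_0=0$, there is nothing to prove. This includes the case $Y=\{0\}$, in which $C$ is empty.

Let $d=d_0\ge1$. We replace $X$ by $X_0$ and the elements of $V$ by their restrictions to $X_0$. This does not increase the codimension of $V$, since restriction maps $\mathcal L(X,Y)$ onto $\mathcal L(X_0,Y)$. The cone $\operatorname{Pr}_X(C)$ now spans $X$, so it has nonempty interior. For $(x,y)\in C$ the hypothesis says that $y\notin\{Bx:B\in V\}$. Lemma 3.3 therefore applies and gives $Y'$ and $p$. Put

$$D=C\cap(X\times Y'),\qquad V'=V\cap\mathcal L(X,Y').$$

The graphs of the elements of $V'$ miss $D$. The canonical chain of $D$ is the same in $X\times Y'$ as in $X\times Y$, because every functional on $Y'$ extends to $Y$. Let $\operatorname{codim}'$ denote codimension in $\mathcal L(X,Y')$. Using (3) and the induction hypothesis, and then Lemma 3.2, we obtain

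$$\begin{aligned}
\operatorname{codim}V&=\operatorname{codim}\big(V+\mathcal L(X,Y')\big)+\operatorname{codim}'V'\\
&\ge\sum_{j<p}(d-j)^++\sum_{j\ge0}\nu_j(D)^+\\
&\ge\sum_{j<p}(d-j)^++\sum_{j\ge p}\nu_j(C)^+ .
\end{aligned} \tag{4}$$

Since $d-j\ge\nu_j(C)$ for all $j$, the conclusion follows. □

**Theorem 3.5** *Let $X$, $Y$ be finite dimensional, let $a$ solve $(P_A)$ and let $C$ be the descent cone. Then*

$$\sum_{j\ge0}\nu_j^+\le s(A)\le\sum_{j\ge0}d_j .$$

*There is one exact rule which achieves the upper bound at every such $A$. For the problem $(P_=)$ the two bounds coincide, and*

$$s(A)=\sum_{j\ge0}\dim C_j. \tag{5}$$

**Proof.** Suppose that a sufficient rule accepts $w$ at $A$. It then accepts $w$ at every point of $A+\ker L_w$. By (1) and Theorem 3.4,

$$s_w\ge\operatorname{codim}\ker L_w\ge\sum_j\nu_j^+.$$

For the upper bound, let $y_1^*,\dots,y_k^*$ be a reduction with the canonical chain, and consider the operators $A'$ such that

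$$(A'-A)^*y_j^*=0\ \text{ on }X_{j-1},\qquad j=1,\dots,k. \tag{6}$$

This is a system of $\sum_jd_j$ linear equations. For a solution $A'$, the functionals $\langle y_j^*,y-A'x\rangle$ and $\langle y_j^*,y-Ax\rangle$ agree on $C_{j-1}$. The same family is therefore a reduction of $C$ with respect to $A'$, and $a$ solves $(P_{A'})$. Taking all the systems (6) as multipliers gives an exact rule. Finally, (5) follows from (2). □

The next result identifies the multipliers of least size.

**Theorem 3.6** *Let $X$, $Y$ be finite dimensional, let $a$ solve $(P_=)$, and assume that $d_{j+1}\le d_j-2$ whenever $d_j\ge2$. Suppose that a sufficient rule accepts at $A$ a multiplier $w$ of size $s(A)$. Then the system $L_wA'=L_wA$ is equivalent to (6) for some reduction with the canonical chain.*

**Proof.** Both systems define affine spaces through $A$ of codimension $\sum_jd_j$, by Theorem 3.4 and by counting equations. One inclusion is therefore enough.

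We prove the following statement by induction on $\dim Y$. In the situation of Theorem 3.4, let $\operatorname{Pr}_X$ be injective on $\operatorname{span}C$, let the $d_j$ satisfy the assumption above, and let $\operatorname{codim}V=\sum_jd_j$. Then all elements of $A+V$ satisfy (6) for some reduction with the canonical chain.

This is trivial if $C=\emptyset$. Otherwise we follow the proof of Theorem 3.4, with the same normalizations. By (2), all the estimates made there are now equalities term by term:

$$(d-j)^+=d_j\ \ (j<p),\qquad d_j(D)=d_{j+p}\ \ (j\ge0),\qquad \operatorname{codim}'V'=\sum_jd_j(D).$$

If $p\ge2$, then $d\ge2$ by Lemma 3.3, and $d_1=d-1$ contradicts the assumption. Thus $p=1$ and $Y'=\ker y_1^*$. By Lemma 3.3, $B^*y_1^*=0$ on $X_0$ for all $B\in V$.

Let $h\in\Lambda$ correspond to $y_1^*$, and suppose that it takes both signs on $C$. Then $D\neq\emptyset$, so $\dim D\ge1$, and Lemma 3.1(a) gives $d_1=\dim D=d-1$. This again contradicts the assumption. After a change of sign we therefore have $h\ge0$ on $C$, and so $C_1\subseteq D$. These two cones have the same dimension, hence

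$$D\subseteq C\cap\operatorname{span}C_1=C_1 .$$

The induction hypothesis, applied to $D=C_1$ and $V'$, gives $y_2^*,\dots,y_k^*$ on $Y'$. Any extensions of them to $Y$ complete the reduction. □

**Remark 3.7** Let $L$ be the cone of the vectors in $\mathbb R^d$ whose first nonzero coordinate is positive. An operator is injective if and only if its graph misses $L\times\{0\}$, and in that case $d_j=d-j$ for $j\le d$. Theorem 3.4 thus says that an affine space of injective real matrices with $d$ columns has codimension at least $\binom{d+1}{2}$. For square matrices this is the real case of the bound in [12], [14] and [5]. Applied to $I+V$, it gives the real case of Gerstenhaber's bound [6] for a space $V$ of nilpotent matrices.

**Remark 3.8** For general $F$, the upper bound in Theorem 3.5 can be strict. Take $X=Y=\mathbb R^2$, $a=0$ and $A=0$. Let $F(x,y)=-\sqrt{y_1}-y_2$ if $x_1\ge y_1\ge0$ and $x_2=y_2$, and $F(x,y)=+\infty$ otherwise. Then

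$$C=\{(x,y):y\in L,\ x_1\ge y_1,\ x_2=y_2\},$$

with $d_0=d_1=2$ and $d_2=0$. Since $\langle x,y\rangle>0$ on $C$, the graphs of all skew-symmetric matrices miss $C$. Hence $s(A)=3$, which is the lower bound.

## 4 Particular cases

We first apply Theorem 3.5 to conic programs and their exact duals. We then return to Banach spaces and use Lemma 3.1 to measure the sequences of Theorem 2.3.

### 4.1 Exact duals in semidefinite programming

Let $K\subseteq X$ be a closed cone, $a\in K$, $c\in X^*$ and $f=c+\delta_K$. For a face $G$ of $K$ containing $a$ we put

$$C(G)=\{u\in G+\mathbb Ra:c(u)<0\}.$$

The descent cone of $(P_=)$ is $C(K)$.

**Lemma 4.1** *Assume that $C(G)\ne\emptyset$. Then $\dim C(G)=\dim G$. A functional $\ell\in X^*$ is nonnegative on $C(G)$ if and only if, for some $\tau\ge0$, the functional $\ell+\tau c$ is nonnegative on $G$ and vanishes at $a$. The set $C(G)\cap\ker\ell$ is then empty if $\tau>0$, and equals $C(G\cap\ker\ell)$ if $\tau=0$.*

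**Proof.** If $u\in C(G)$ and $z\in G$, then $z+tu\in C(G)$ for large $t$. Hence $C(G)$ and $G$ have the same span.

If $\ell\ge0$ on $C(G)$, then the cone $\{(\ell(u),c(u)):u\in G+\mathbb Ra\}$ misses the open negative quadrant. By separation, $\alpha\ell+\tau c\ge0$ on $G+\mathbb Ra$ for some $\alpha,\tau\ge0$, not both zero. As $C(G)\neq\emptyset$, we have $\alpha>0$ and may take $\alpha=1$. The remaining assertions follow from the inequality $\ell\ge-\tau c$ on $G+\mathbb Ra$. □

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, and write $Z\succeq0$ for positive semidefiniteness. For $A:\mathbb S^n\to\mathbb R^m$, the *standard form* is

$$(P_S)\qquad\inf\{c(Z):AZ=b,\ Z\succeq0\}.$$

With $b=Aa$ it is a problem of type $(P_=)$.

**Theorem 4.2** *Let $k=\min\{m,n\}$. The maximum of $s(A)$ over all problems $(P_S)$ and all their optimal solutions $a$ equals*

$$\sum_{j=0}^{k-1}\binom{n-j+1}{2}=\binom{n+2}{3}-\binom{n-k+2}{3}. \tag{7}$$

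*Moreover, every such problem satisfies the assumption of Theorem 3.6.*

**Proof.** By Lemma 4.1, the nonempty cones of the canonical chain have the form $C(G_j)$, with strictly decreasing faces $G_j$. Each $G_j$ is a copy of a semidefinite cone, of some order $r_j$ with $1\le r_j\le n-j$, and $d_j=\binom{r_j+1}{2}$. In particular $d_j-d_{j+1}\ge r_j$, which gives the last assertion.

The $m$ components of $A$ have no common zero in $C$. Applying Lemma 3.1 $m$ times and then Lemma 2.1(b), we get $C_m=\emptyset$. By (5), the number (7) is an upper bound.

To attain it we use a variant of the examples of high singularity degree (see [18]). Let $a$ be the matrix whose only nonzero entry is $a_{nn}=1$. Let $c(Z)=Z_{kn}$, and let the first $k$ components of $A$ be

$$h_j(Z)=Z_{jj}+Z_{j-1,n}+\sum_{1\le i<j}\ \sum_{i<l<n}t_{jil}Z_{il},\qquad j=1,\dots,k, \tag{8}$$

where $Z_{0n}=0$. The other components are zero. The real parameters $t_{jil}$ are arbitrary and will be used only in Theorem 4.5.

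For a feasible $Z$, the constraints force the rows $1,\dots,\min\{k,n-1\}$ to vanish one after another. Thus $c(Z)=0$ if $k<n$, and $Z=a$ if $k=n$. In both cases $a$ is optimal.

Let $G_j$ now be the face of the matrices $Z\succeq0$ whose first $j$ rows vanish. For $j<k$ we have $C(G_j)\ne\emptyset$. On $\operatorname{span}G_j$ we have $h_1=\dots=h_j=0$ and $h_{j+1}(Z)=Z_{j+1,j+1}$.

Let $j\le k-2$, and suppose that $\sum_iy_ih_i+\tau c$ is nonnegative on $G_j$ and vanishes at $a$. A semidefinite matrix with a zero diagonal entry has a zero row. Hence the coefficient of $Z_{in}$ in this functional vanishes for $j<i\le n$. The indices $i=j+1,\dots,k-1$ give $y_{j+2}=\dots=y_k=0$, and then $i=k$ gives $\tau=0$.

By Lemma 4.1, the elements of $\Lambda$ that are nonnegative on $C(G_j)$ restrict there exactly to the nonnegative multiples of $Z_{j+1,j+1}$. Therefore $C_j=C(G_j)$ for all $j<k$, and (5) yields (7). □

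We also consider the *inequality form*, in which Ramana's dual was originally stated:

$$(P_I)\qquad\inf\{c(x):Ax-b\succeq0\},\qquad A:\mathbb R^m\to\mathbb S^n.$$

For either form, and for fixed $m$ and $n$, an *affine exact dual* assigns to all data $(A,b,c)$ a problem

$$\sup\{g_0(w):w\in\Omega,\ (g_1(w),\dots,g_r(w))\in Q_w\}$$

with the following properties.

(i) For fixed $w$ and $c$, the numbers $g_i(w)$ are affine functions of $(A,b)$. The sets $\Omega$ and $Q_w$ do not depend on $(A,b)$.

(ii) Weak duality holds for all data. If the primal problem has an optimal solution, then the dual attains the same value.

Its *size* is $r+1$. Only the objective and the scalar constraint entries that contain $A$ or $b$ are counted, and the dual need not be semidefinite or even convex.

**Theorem 4.3** *(a) Every affine exact dual for $(P_S)$ has size at least (7). For $m\ge n$ this number is $n(n+1)(n+2)/6$.*

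*(b) Let $k=\min\{m,n-1\}\ge2$. Every affine exact dual for $(P_I)$ has size at least $km-\binom k2$.*

**Proof.** (a) Fix $a$ and $c$ as in the proof of Theorem 4.2 and put $b=Aa$. Accept $w$ at $A$ if it is dual feasible and $g_0(w)\ge c(a)$. This is an exact rule whose multipliers all have size $r+1$, so Theorem 4.2 applies.

(b) Take $a=0$, $b=0$ and $c(x)=-x_k$. As in (a), the dual gives an exact rule, now for $F(x,Z)=c(x)+\delta_{\{Z\succeq0\}}(Z)$. The descent cone is $\{c<0\}\times\{Z\succeq0\}$. Using the trace inner product, define $A$ by

$$A^*U=(U_{nn},\ U_{22}+U_{1n},\ \dots,\ U_{kk}+U_{k-1,n},\ 0,\dots,0).$$

The first diagonal entry of $Ax$ is zero, so $Ax\succeq0$ forces $x_2=0,\dots,x_k=0$ in turn. Thus $0$ is optimal.

Let $G_j$ be the face of the matrices $Z\succeq0$ supported on the indices $\{j+1,\dots,k\}\cup\{n\}$. We claim that $C_j\supseteq\{c<0\}\times G_j$ for $j<k$. This is clear for $j=0$.

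Assume it for some $j\le k-2$, and let $\langle U,Z-Ax\rangle$ be nonnegative on $C_j$. Then the principal submatrix of $U$ on these indices is semidefinite, and $A^*U=\tau c$ for some $\tau\ge0$. From $U_{nn}=0$ we get $U_{in}=0$ for $j<i\le k$. It follows that $U_{ii}=0$ for $j+2\le i<k$ and that $U_{kk}=-\tau$. Hence $\tau=U_{kk}=0$. The functional therefore vanishes on $\{c<0\}\times G_{j+1}$, which proves the claim.

Consequently $d_j=m$ and $\nu_j=m-j$ for $j<k$. Theorem 3.5 completes the proof. □

**Remark 4.4** Ramana's dual adds at most $n$ auxiliary levels to the Lagrange dual, and for $(P_I)$ it is also enough to add $m$ (see [15], [16], [13], [10]). Each level uses $A$ and $b$ through one product $A^*y^*$ and one number $\langle y^*,b\rangle$. Its size is thus at most $(n+1)\big(\binom{n+1}{2}+1\big)$ for $(P_S)$, and at most $(\min\{m,n\}+1)(m+1)$ for $(P_I)$.

By Theorem 4.3 it is smallest among affine exact duals up to a factor $3+o(1)$ for $(P_S)$ with $m\ge n\to\infty$, and up to a factor $2+4/k$ for $(P_I)$. These bounds do not concern the time needed to solve a dual, or duals obtained by nonlinear processing of the data.

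Lemma 3.1 also gives a bound on the number of variables when $m$ is large. The proof uses the midpoint idea familiar from lower bounds on convex formulations (see [11]).

**Theorem 4.5** *Let $n\ge3$ and $m=\binom{n+1}{2}$. Let $\mathcal S$ be a semialgebraic set of triples $(w,A,c)$, with $w\in\mathbb R^q$, whose section at each fixed $w$ is convex. Assume that $0$ solves $(P_I)$ with $b=0$ if and only if $(w,A,c)\in\mathcal S$ for some $w$. Then*

$$q\ge\frac{(n-2)(n-1)(2n-3)}{6}.$$

**Proof.** Identify $\mathbb R^m$ with $\mathbb S^n$ and take $k=n-1$ in (8). The parameter $t=(t_{jil})$ has $Q=\sum_{i=1}^{n-2}(n-1-i)^2$ coordinates, and $Q$ is the number in the statement.

Let $N_t$ be the common kernel of $h_1,\dots,h_{n-1}$ and $P_t$ the orthogonal projection onto $N_t$. Distinct parameters give distinct spaces $N_t$ of the same dimension, since an element of the span of the $h_j$ is determined by its diagonal coefficients. Put $\gamma(Z)=Z_{n-1,n}$. This functional vanishes at every $Z\succeq0$ in $N_t$, so $0$ is optimal for the data $(P_t,\gamma\circ P_t)$.

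Suppose that the same $w$ serves two parameters $t\ne t'$. By convexity, $0$ is optimal for the midpoint of their data. The range of $P_t+P_{t'}$ is $N_t+N_{t'}$, so $\gamma(Z)\ge0$ for every $Z\succeq0$ in this space.

The space $N_t+N_{t'}$ contains $N_t$ strictly. It is therefore defined by at most $n-2$ linear combinations of the functionals $h_j$ belonging to $t$. The matrix $a$ in the proof of Theorem 4.2 remains optimal when only these combinations are kept as constraints, so they have no common zero in its descent cone. By Lemma 3.1, that cone has a reduction of length at most $n-2$. This contradicts Lemma 2.1(b), since $C_{n-2}\ne\emptyset$.

The semialgebraic set $\{(t,w):(w,P_t,\gamma\circ P_t)\in\mathcal S\}$ thus projects onto $\mathbb R^Q$ and injectively into $\mathbb R^q$. Semialgebraic maps do not increase dimension, and injective ones preserve it (Theorem 2.8.8 in [1]). Hence $Q\le q$. □

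For this value of $m$, an exact dual which is a semidefinite program with coefficients affine in $(A,b,c)$ therefore has at least $n^3/3-O(n^2)$ scalar variables. Ramana's dual with $n$ levels has $O(n^3)$.

### 4.2 Sequential Lagrange multipliers in Banach spaces

In infinite dimensions we count vectors instead of scalar equations.

**Theorem 4.6** *Let $X$, $Y$ be Banach spaces, $A\in\mathcal L(X,Y)$, $f$ proper and convex, $a\in\operatorname{dom}(f)$ and $k\ge0$ an integer. Then (a), (b) and (c) below are equivalent.*

*(a) The descent cone of $(P_=)$ has a reduction of length at most $k$.*

*(b) There is a subspace $M\subseteq Y^*$ with $\dim M\le k$ such that $a$ minimizes $f$ on the set $\{x:\langle y^*,A(x-a)\rangle=0\ \forall y^*\in M\}$.*

*(c) There are $y_1^*,\dots,y_p^*\in Y^*$ and $x_1,\dots,x_l\in X$ with $p+l\le k$ and the following property. For every $B\in\mathcal L(X,Y)$ with $B^*y_i^*=A^*y_i^*$ and $Bx_j=Ax_j$ for all $i,j$, the point $a$ minimizes $f$ on $a+\ker B$.*

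*If $X$ is reflexive and $f$ is lower semicontinuous, they are also equivalent to:*

*(d) there are sequences as in Theorem 2.3 with $\dim\operatorname{span}\{y_i^*:i\in\mathbb N\}\le k$.*

**Proof.** $(a)\Rightarrow(b)$ Let $M$ be the span of the reduction. The functionals $A^*y^*$, $y^*\in M$, have no common zero in $C$, which is (b).

$(b)\Rightarrow(c)$ Take a basis of $M$ and $l=0$.

$(c)\Rightarrow(a)$ Put $W=\operatorname{span}\{x_1,\dots,x_l\}$ and

$$D=\{u\in C:\langle y_i^*,Au\rangle=0,\ i=1,\dots,p\}.$$

Suppose that $u\in D\setminus W$. Choose $x^*\in X^*$ vanishing on $W$ with $\langle x^*,u\rangle=1$. The operator $Bx=Ax-\langle x^*,x\rangle Au$ satisfies the equations in (c), and $Bu=0$. Since $u$ is a descent direction, this contradicts (c).

Thus $D\subseteq W$. Taking $B=A$ in (c) shows that $D$ misses $\ker A$. By Lemma 2.1(a), $D$ has a reduction of length at most $l$. Applying Lemma 3.1 $p$ times gives (a).

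$(b)\Rightarrow(d)$ Let $z_1^*,\dots,z_p^*$ be a basis of $M$. Apply Theorem 2.3 to the operator $x\mapsto(\langle z_i^*,Ax\rangle)_{i\le p}$. The range of its adjoint is $A^*M$.

$(d)\Rightarrow(b)$ Let $M$ be the span of the $y_i^*$. For $x$ in the set described in (b) we have

$$f(x)-f(a)\ge\langle x_i^*+A^*y_i^*,x-a\rangle-\varepsilon_i,$$

and the right-hand side tends to $0$. □

**Remark 4.7** Under the hypotheses of Theorem 2.3, the least dimension spanned by a sequential multiplier is therefore the least number of facial reduction steps. This number can be infinite.

Let $X=\mathbb R\times\ell^2$, $Y=\ell^2$, $Q=\{u\in\ell^2:|u_i|\le4^{-i}\ \forall i\}$ and $v=(2^{-i})_{i\ge1}$. Put $f(t,u)=-t+\delta_Q(u)$, $A(t,u)=u-tv$ and $a=0$. The point $a$ is the only feasible point in $\operatorname{dom}(f)$, so it is optimal. The descent cone is $(0,+\infty)\times\operatorname{span}Q$. If $A^*y^*$ is nonnegative on it, then $y^*$ vanishes on the dense subspace $\operatorname{span}Q$, so $y^*=0$.

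Hence no reduction exists, and no finite number of products with $A$ and $A^*$ can establish the optimality of $a$. The sequential condition of [4] does establish it, and all its multiplier sequences span infinite dimensional spaces.
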